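\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\mj}{\mathcal{J}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rl}{\rho^{\mathrm{list}}}
\newcommand{\ro}{\rho^{\mathrm{on}}}
\newcommand{\up}[1]{\lceil #1\rceil_\beta}

\begin{document}
\title{Approximation schemes for the best list and the best online policy in a single-machine scheduling problem with uncertain supplies of a non-renewable resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with minimizing total weighted completion time on one machine when the jobs consume one non-renewable resource whose supplies are not known in advance. Processing times, weights, and requirements are arbitrary known positive numbers. The cumulative supply is either unrestricted or confined between two given bounds. Each job set has a best worst-case ratio for fixed lists, and another for deterministic online policies. We compute a list and a policy that come within a factor $1+\eps$ of these two ratios, in time $2^{\mathrm{poly}(1/\eps)}$ times a polynomial in the input size. Both ratios are at most 9. We also obtain such schemes for the expected cost over an explicitly listed set of supply scenarios.
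\end{abstract}

\section{Introduction}
This paper gives approximation schemes for the single-machine scheduling problem with a non-renewable resource (NR-SSP) under uncertain supplies. Our starting point is the 3-approximation algorithm of Hashimoto and Mizuno \cite{HM} for weights proportional to requirements. Their list is built without looking at the supplies, so it keeps its guarantee whatever is delivered. It can, however, be far from the best list with this property: on their tight example, the reverse order has ratio close to 1. We ask for the best list for a given job set with arbitrary weights, and for the best deterministic policy that reacts to supplies as they arrive. We show that both can be computed up to a factor $1+\eps$ in polynomial time for each fixed $\eps$, also when bounds on the cumulative supply are given. We know of no earlier result of this kind for NR-SSP with positive processing times.

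A job set $\mj$ consists of jobs $j\in N=\{1,\dots,n\}$ with positive rational processing times $p_j$, weights $w_j$, and requirements $a_j$. A supply plan delivers amounts $b_1,\dots,b_q>0$ at times $u_1,\dots,u_q\ge0$, where $\sum_i b_i=\sum_j a_j$. A schedule gives the jobs start times $S_j\ge0$ and completion times $C_j=S_j+p_j$ without overlap. It is feasible for the plan if
\[
 \sum_{j:S_j\le t}a_j\le\sum_{i:u_i\le t}b_i\quad\mbox{for all } t\ge0,
\]
and its cost is $f(C)=\sum_j w_jC_j$. In the notation of Graham et al.\ \cite{GLLR}, this is $1|nr=1|\sum w_jC_j$. In our setting the jobs are known from the outset, and a supply is observed when it arrives.

We first recall results for known supplies. Kis \cite{Kis} proves strong NP-hardness and gives an FPTAS for $q=2$. Gy\"orgyi and Kis \cite{GK19,GK20} analyze list scheduling for $w_j=p_j=a_j$ and for $p_j=1$, $w_j=a_j$. B\'erczi, Kir\'aly, and Omlor \cite{BKO} prove strong NP-hardness for $w_j=a_j=1$, show that shortest-first is a $\frac32$-approximation in that case, and give a PTAS for $p_j=0$.

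For unknown supply times and $p_j=0$, B\'erczi et al.\ \cite{BKO} obtain the ratio $4+\eps$ and a lower bound of 4. Epstein et al.\ \cite{ELM} obtain the same tight ratio for universal sequences on an unreliable machine. The closest work to ours is that of Megow and Mestre \cite{MM}, who compute for each instance a nearly best sequence for an unknown covering constraint. This corresponds to lists with $p_j=0$ and unrestricted supplies, where the ratio is a maximum over single covering demands. With processing times, idle periods and delays propagate through the schedule, and the ratio depends on the whole supply plan. G\"unther et al.\ \cite{GMMW} approximate the optimal competitive ratio for jobs arriving over time. Their ratio is a worst case over all job sets, and their model has no resource.

Several of our tools have earlier sources. Geometric rounding and the merging of small jobs go back to Afrati et al.\ \cite{Afr}. Steps (a) and (b) of Algorithm~\ref{alg:bundle} are modeled on the speed-independent localization in weight space of Megow and Verschae \cite{MV}. Averaging over shifted blocks is the technique of Hochbaum and Maass \cite{HoM}, which Sitters \cite{Sit} applies to min-sum problems. We add a monotone exchange rule, which simplifies every online policy on every plan at once, and a splitting of the worst-case plan into independent local plans.

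\section{Algorithms for NR-SSP with uncertain supplies}
For $U\subset N$ we write $p(U)$, $w(U)$, and $a(U)$ for the sums over $U$. We identify a plan with its \emph{shortage} $s(t)=a(N)-\sum_{i:u_i\le t}b_i$, and put
\[
 \tau_s(x)=\min\{t\ge0\mid s(t)\le x\}\quad(x\ge0).
\]
The functions $\tau_s$ are exactly the nonincreasing right-continuous step functions that vanish from $a(N)$ on. We have $s\le s'$ if and only if $\tau_s\le\tau_{s'}$.

Let $A_j$ be the total requirement of the jobs after $j$. A schedule is feasible for $s$ if and only if $S_j\ge\tau_s(A_j)$ for all $j$. The least cost of a feasible schedule is $\OPT(s)$. A \emph{list} is an order $o$ of the jobs. Its schedule $C^o(s)$ starts the jobs in this order as early as possible, so
\begin{equation}\label{eq:list}
 C^o_j(s)=\max_{k\preceq j}\{\tau_s(A_k)+p[k,j]\}.
\end{equation}
Here $\preceq$ refers to $o$, and $p[k,j]$ is the processing time of the jobs from $k$ to $j$ inclusive.

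Uncertainty is described by two plans $s^-\le s^+$ with rational data, where the last supply time of $s^+$ may be $\infty$. The possible plans, all with finite supply times, form the set
\begin{equation}\label{eq:U}
 \mU=\{s\mid s^-\le s\le s^+\}.
\end{equation}
The choice $s^-\equiv0$, $s^+\equiv a(N)$ allows every plan.

\begin{defi}
A \emph{policy} assigns a feasible schedule $C(s)$ to each $s\in\mU$, so that plans that agree on $[0,t]$ lead to the same starts in $[0,t]$. Its \emph{ratio} is $\sup_{s\in\mU}f(C(s))/\OPT(s)$. Lists are special policies. For given $\mj$ and $\mU$, the infimum of the ratio over lists is $\rl$, and the infimum over policies is $\ro$.
\end{defi}

Fix $\eps$ such that $1/\eps\ge10$ is an integer. Let $\beta=1+\eps$, and let $\up{x}$ be the least integer power of $\beta$ that is at least $x$, with $\up{0}=0$. Algorithm~\ref{alg:bundle} merges jobs into bundles and uses no information about supplies.

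\begin{alg}[Bundling]\label{alg:bundle}
Let $K=4\eps^{-2}$ and $M=\eps^{-8}$.
\begin{enumerate}
\item Replace $w_j$ by $\up{w_j}$. Then round $p_j$ up so that $p_j/w_j=\theta_g:=\beta^{-3g}$ for an integer $g$. The jobs with the same $g$ form the \emph{group} $N_g$. For nonempty groups put
\[
 \sigma_g=\max\{\beta^{g-h}\up{w(N_h)}\mid h\le g\},\qquad \omega_g=\up{\sigma_g/M}.
\]
\item Make each job $j\in N_g$ with $w_j>\omega_g$ a bundle by itself. From now on, $R$ is the current set of unbundled jobs.
\item In rounds $\omega=w_{\min},\beta w_{\min},\dots,\max_g\omega_g$, perform the following \emph{cuts}:
\begin{itemize}
\item[(a)] $\mathrm{Cut}(\{j\in R\mid w_j=\omega\},K)$,
\item[(b)] $\mathrm{Cut}(\{j\in R\mid w_j\le\omega\},K)$,
\item[(c)] $\mathrm{Cut}(R\cap N_g,\infty)$, if $\omega=\omega_g$ for some $g$.
\end{itemize}
$\mathrm{Cut}(E,k)$ scans $E$ by nonincreasing $a_j/w_j$ and closes a bundle as soon as its weight reaches $\omega$. It stops after $k$ bundles or at the end of $E$, where any leftover jobs form an \emph{incomplete} bundle.
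\item Output the job set $\mj'$ with one job per bundle. Its processing time, requirement, and weight $\hat w$ are the sums over the bundle, except that an incomplete bundle of round $\omega$ has $\hat w=\omega$.
\end{enumerate}
\end{alg}

\begin{defi}
The \emph{class} of a job is $c(j)=\lfloor\log_2w_j\rfloor$. A job set is \emph{$\kappa$-sparse} if each class has at most $\kappa$ jobs. For such a set let
\[
 L=\lfloor\log_2(8\kappa/\eps^2)\rfloor+1,\qquad D=(8\kappa+2L)/\eps .
\]
An order is \emph{banded} if $k$ precedes $j$ whenever $c(k)\ge c(j)+L$.
\end{defi}

The other two algorithms work on a $\kappa$-sparse job set. For an integer $i$, let $B_i=\{j\mid c(j)\le i\}$, so that $w(B_i)\le\kappa2^{i+2}$. The nonempty sets $I_i=B_{i+D}\setminus B_i$ are called \emph{blocks}. Each job lies in exactly $D$ blocks. Define
\[
 V_i(s)=\min\Bigl\{\sum_{j\in I_i}w_jC_j+w(B_i)\max_{j\in I_i}C_j\Bigr\}.
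\]
The minimum is over schedules of $I_i$ alone in which $S_j\ge\tau_s(a(B_i)+a(Z_j))$, where $Z_j$ is the set of jobs of $I_i$ after $j$.

For a banded order $o$, the \emph{segment} $P_i(o)\subset I_i$ consists of the jobs that come after all of $N\setminus B_{i+D}$ and before all of $B_i$. Define
\[
 F_i(o,s)=\sum_{j\in P_i(o)}w_j\max_{k\in P_i(o),\,k\preceq j}\{\tau_s(A_k)+p[k,j]\}.
\]
Both $V_i$ and $F_i$ depend on $s$ only through the values of $\tau_s$ on
\[
 X_i=\{a(B_i)+a(Z)\mid Z\subsetneq I_i\}\subset[a(B_i),a(B_{i+D})).
\]
Sums of block quantities run over all blocks.

\begin{alg}[Choosing a list]\label{alg:list}
For $\rho=1,\beta,\beta^2,\dots$, minimize $\sum_iG_i(o)$ over banded orders, where
\[
 G_i(o)=\sup_{s\in\mU}\{F_i(o,s)-\rho V_i(s)\}.
\]
Output a minimizer as soon as the minimum is at most 0.
\end{alg}

The last algorithm solves a finite game. Let $Y$ consist of $a(N)$, all points of the sets $X_i$, and the values of $s^-$ and $s^+$. Let $t_*$ be the maximum of $p(N)$ and the finite supply times of $s^\pm$. Put
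\[
 \Gamma=\frac{2w(N)}{\eps w_{\min}},\qquad \Theta=t_*\Gamma^{|Y|},\qquad \gamma=1+\frac{\eps}{n},\qquad \delta=\frac{\eps}{\kappa2^{D+1}} .
\]
The grid $\mT$ consists of $0$, $\Theta$, the finite supply times of $s^\pm$, and the numbers $\eps p_{\min}\gamma^r$ $(r=0,1,\dots)$ up to the first one above $2(\Theta+p(N))$. Let $\tilde V_i(s)$ be $V_i(s)$ with each $\tau_s(x)$ replaced by $\up{\max\{\tau_s(x),\delta\tau_s(a(B_i))\}}$.

\begin{alg}[Choosing a policy]\label{alg:game}
The following game is played at the times $t\in\mT$ in increasing order.
\begin{itemize}
\item An adversary announces $s(t)\in Y$ with $s^-(t)\le s(t)\le s^+(t)$. The values must be nonincreasing, and zero from $\Theta$ on.
\item If the machine is free, the scheduler may then start one job $j$. The other unstarted jobs must require at least $s(t)$ in total and have classes below $c(j)+L$.
\end{itemize}
The scheduler pays $f(C)-\frac{\rho}{D}\sum_i\tilde V_i(s)$, or $\infty$ if some job is never started. Solve the game for $\rho=1,\beta,\beta^2,\dots$, and output an optimal strategy of the scheduler as soon as the value is at most 0.
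\end{alg}

\section{Main results for Algorithms 1, 2, and 3}
We call a computation \emph{efficient} if it takes time $2^{\mathrm{poly}(1/\eps)}$ times a fixed polynomial in the input size. The symbol $O(\cdot)$ hides only absolute constants. We prove the first three theorems with $1+O(\eps)$ in place of $1+\eps$, which suffices after rescaling $\eps$.

\begin{thm}\label{thm:list}
For every job set, every $\mU$ of the form \eqref{eq:U}, and every $\eps>0$, a list with ratio at most $(1+\eps)\rl$ can be computed efficiently.
\end{thm}

\begin{thm}\label{thm:online}
For every job set, every $\mU$ of the form \eqref{eq:U}, and every $\eps>0$, a policy with ratio at most $(1+\eps)\ro$ can be computed efficiently, in the form of a lookup table.
\end{thm}

\begin{thm}\label{thm:stoch}
Suppose instead that the plan is drawn from an explicitly listed finite set with given probabilities. One can efficiently compute a list whose expected cost is within a factor $1+\eps$ of that of every list, and a policy whose expected cost is within a factor $1+\eps$ of that of every policy.
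\end{thm}

\begin{thm}\label{thm:nine}
For every job set and every $\mU$, we have $\ro\le\rl\le9$.
\end{thm}

The competing policies are not restricted in running time. The dependence on $1/\eps$ in Theorems~\ref{thm:list}--\ref{thm:stoch} cannot be made polynomial unless P $=$ NP, because a single possible plan gives the strongly NP-hard offline problem. We do not claim that the constant 9 is tight.

As an illustration, take $p=(e,e,1)$ and $w=a=(1-e,1,1+e)$. The list $(3,2,1)$ of \cite{HM} has ratio tending to 3 as $e\to0$. Let $t_k$ be the first time at which the supplies cover the $k$ smallest requirements. Every feasible schedule costs at least $(1-e)(t_1+t_2+t_3+1)$, and the list $(1,2,3)$ costs at most $(1+e)(t_1+t_2+t_3+1+5e)$. Hence $\rl\to1$.

The next theorem justifies the use of blocks in Algorithms~\ref{alg:list} and~\ref{alg:game}.

\begin{thm}\label{thm:local}
Let the job set be $\kappa$-sparse.
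\begin{itemize}
\item[(i)] For every plan $s$, $D\cdot\OPT(s)\le\sum_iV_i(s)\le(1+\eps)D\cdot\OPT(s)$.
\item[(ii)] Fix a residue $r$ modulo $D$, and choose $s_i\in\mU$ for each block with $i\equiv r$. Then some $s\in\mU$ satisfies $\tau_s\ge\tau_{s_i}$ on $X_i$ for all these $i$, and $\OPT(s)\le\sum_{i\equiv r}V_i(s_i)$.
\end{itemize}
\end{thm}

The last two theorems reduce the problem to sparse job sets and banded orders. They are stated with the following notion.

\begin{defi}\label{def:sim}
Let $\mj$ and $\mj'$ have the same total requirement. An \emph{$\alpha$-simulation} of $\mj$ by $\mj'$ maps each schedule $C$ of $\mj$ to a schedule $C'$ of $\mj'$ so that
\begin{itemize}
\item[(i)] $f(C')\le\alpha f(C)$,
\item[(ii)] at every time, $C'$ has consumed no more resource than $C$,
\item[(iii)] for every $t$, the starts of $C$ in $[0,t]$ determine those of $C'$ in $[0,t]$,
\item[(iv)] the order of $C$ determines the order of $C'$.
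\end{itemize}
\end{defi}

Simulations can be composed. By (ii)--(iv), a simulation turns feasible schedules into feasible schedules, policies into policies, and lists into lists. On each plan, the cost grows by a factor of at most $\alpha$.

\begin{thm}\label{thm:bundle}
Algorithm~\ref{alg:bundle} runs in time polynomial in the input size and $1/\eps$, and its output $\mj'$ is $O(\eps^{-10})$-sparse. There is a $1$-simulation of $\mj'$ by $\mj$, and a $(1+O(\eps))$-simulation of $\mj$ by $\mj'$.
\end{thm}

\begin{thm}\label{thm:band}
A $\kappa$-sparse job set has a $(1+O(\eps))$-simulation by itself that produces only banded orders.
\end{thm}

\section{Proof of Theorems \ref{thm:bundle} and \ref{thm:band}}
We begin with a general way to build simulations. The \emph{trace} of an order is the sequence $(U_k,W_k)_{k\ge0}$ that starts with $U_0=N$ and $W_0=\up{w(N)}$ and continues as follows.
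\begin{itemize}
\item If $w(U_{k-1})>W_{k-1}/\beta$, step $k$ is a \emph{job step}. It removes the first job of $U_{k-1}$ and keeps $W_k=W_{k-1}$.
\item Otherwise, $U_k=U_{k-1}$ and $W_k=W_{k-1}/\beta$.
\end{itemize}
Step 1 is a job step, and $w(U_k)\le W_k$ for all $k$.

\begin{lem}\label{lem:queue}
Partition $N$ into bundles with additive $p$ and $a$ and with weights $\hat w$. For the orders in some family, let $N=H_0\supset H_1\supset\cdots$ be unions of bundles, empty for large $k$, where $H_k$ depends only on the trace up to step $k$. Suppose that
\begin{equation}\label{eq:A}
 a(H_k)\ge a(U_k),\qquad \hat w(H_k)\le w(U_k)+O(\eps)W_k .
\end{equation}
Suppose also that for each schedule $C$ with such an order there are $e_1,e_2,\ldots\ge0$ with $\sum_ke_kW_k=O(\eps)f(C)$ and
\begin{equation}\label{eq:B}
 p(H_l\setminus H_k)\le p(U_l\setminus U_k)+e_1+\dots+e_k\quad\mbox{for all }l<k .
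\end{equation}
Then these schedules have a $(1+O(\eps))$-simulation by the bundles.
\end{lem}
\begin{proof}
Let $t_k$ and $c_k$ be the start and completion times in $C$ of the last job removed in steps $1,\dots,k$, and let $c_0=0$. At time $t_k$, append the bundles of $H_{k-1}\setminus H_k$, in a fixed order, to a first-in first-out queue. The machine serves the queue without unforced idling. Conditions (iii) and (iv) of Definition~\ref{def:sim} hold by construction, and (ii) follows from $a(H_k)\ge a(U_k)$.

Take a bundle appended in step $k$, and let its busy period begin with a bundle appended in step $l+1\le k$. It finishes by $t_{l+1}+p(H_l\setminus H_k)$. In $C$, the jobs of $U_l\setminus U_k$ run within $[t_{l+1},c_k]$. By \eqref{eq:B}, the bundle therefore finishes by $c_k+e_1+\dots+e_k$. Summation by parts bounds the new cost by
\[
 \sum_{k\ge1}\hat w(H_{k-1})(c_k-c_{k-1})+\sum_{k\ge1}\hat w(H_{k-1})e_k .
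\]
Only job steps contribute to the first sum, and for them \eqref{eq:A} gives $\hat w(H_{k-1})\le(1+O(\eps))w(U_{k-1})$. Since $\sum_kw(U_{k-1})(c_k-c_{k-1})=f(C)$, the first sum is at most $(1+O(\eps))f(C)$. The second is $O(\eps)f(C)$, because $\hat w(H_{k-1})=O(W_k)$.
\end{proof}

\begin{lem}\label{lem:postpone}
Let $h_j>0$ be labels with $w(\{j\mid h_j\le x\})\le x$ for all $x>0$. The job set has a $(1+O(\eps))$-simulation by itself in whose schedules each job $j$ and the jobs after it weigh at most $2h_j/\eps^2$ in total.
\end{lem}
\begin{proof}
Let $k(j)$ be the step that removes $j$, and call $j$ \emph{early} if $W_{k(j)}>h_j/\eps^2$. Let $H_k$ consist of $U_k$ and the early jobs with $k(j)\le k$ and $W_k>h_j/\eps$. These sets decrease, are eventually empty, and satisfy $w(H_k)\le w(U_k)+\eps W_k$.

Let $e_k$ be the processing time of the early jobs in $H_{k-1}\setminus H_k$. Then \eqref{eq:B} holds. Each such job has $W_k\le h_j/\eps<\eps W_{k(j)}<\eps\beta w(U_{k(j)-1})$, so
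\[
 \sum_ke_kW_k\le\eps\beta\sum_jp_jw(U_{k(j)-1})\le\eps\beta f(C).
\]
Thus Lemma~\ref{lem:queue} applies with single jobs as bundles. Every $j\in H_{k-1}\setminus H_k$ has $W_k\le h_j/\eps^2$. In the new schedule, $j$ and its successors lie in $H_{k-1}$, and $w(H_{k-1})\le\beta^2W_k\le2h_j/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
Apply Lemma~\ref{lem:postpone} with $h_j=\kappa2^{c(j)+2}$. The jobs after $j$ weigh at most $8\kappa2^{c(j)}/\eps^2<2^{c(j)+L}$, so none of them has class $c(j)+L$ or more.
\end{proof}

In the rest of this section, $p$ and $w$ are the data after Step 1 of Algorithm~\ref{alg:bundle}. We often use that the powers of $\beta$ up to $x$ sum to at most $\beta x/\eps$. The numbers $\sigma_g\ge w(N_g)$ are powers of $\beta$ that increase strictly with $g$, and so are the $\omega_g$. Hence
\begin{equation}\label{eq:groups}
 \sum_{g:\sigma_g\le x}w(N_g)\le2x/\eps .
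\end{equation}
In any schedule, the jobs of $N_g$ cost at least $\theta_gw(N_g)^2/2$. The definition of $\sigma_g$ gives $\theta_g\sigma_g^2\le\beta^2\sum_{h\le g}\beta^{h-g}\theta_hw(N_h)^2$. Summing over $g$, we obtain
\begin{equation}\label{eq:energy}
 \sum_g\theta_g\sigma_g^2\le3f(C)/\eps\quad\mbox{for every schedule }C.
\end{equation}

Consider a cut of round $\omega$ that scans $E$, and let $Q$ be the union of the bundles it creates. All jobs of $E$ weigh at most $\omega$, and each of these bundles weighs less than $2\omega$. For $Z\subset E$, take the shortest initial part of $Z\cup Q$, in scanning order, whose weight is at least $w(Z)$. If it ends inside a bundle, add the rest of that bundle. Call the result $\varphi(Z)$. In particular, $\varphi(\emptyset)=\emptyset$ and $\varphi(E)=E$.

\begin{lem}\label{lem:exchange}
The map $\varphi$ has the following properties.
\begin{itemize}
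\item[(i)] If $Z\subset Z'$, then $\varphi(Z)\subset\varphi(Z')\subset Z'\cup Q$.
\item[(ii)] $a(\varphi(Z))\ge a(Z)$ and $w(Z)\le w(\varphi(Z))\le w(Z)+2\omega$. For a cut of type (a), $w(\varphi(Z))=w(Z)$.
\item[(iii)] If $w(\varphi(Z))<K\omega$, then $\varphi(Z)\subset Q$.
\end{itemize}
\end{lem}
\begin{proof}
Let $P$ be the initial part in the definition.

(i) A job $j\in Z\cup Q$ lies in $P$ exactly when the jobs of $Q\setminus Z$ before $j$ weigh less than the jobs of $Z$ from $j$ on. Enlarging $Z$ preserves this inequality, and completing a bundle preserves inclusion.

(ii) We have $w(P\setminus Z)\ge w(Z\setminus P)$, and every job of $P\setminus Z$ has $a_j/w_j$ at least as large as every job of $Z\setminus P$. So $a(P)\ge a(Z)$. If $Z\ne\emptyset$, deleting the last bundle of $\varphi(Z)$, or its last job if that is outside $Q$, leaves weight below $w(Z)$. In type (a), all bundles are single jobs and all weights are equal.

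(iii) If $\varphi(Z)\not\subset Q$, then $\varphi(Z)\supset Q$ and $Q\ne E$. So $Q$ consists of $K$ complete bundles.
\end{proof}

\begin{lem}\label{lem:H}
To all $U\subset N$ and $W>0$ with $w(U)\le W$, one can assign a union of bundles $H=H(U,W)$ with the following properties.
\begin{itemize}
\item[(i)] $H$ is nondecreasing in $U$ and $W$. Also $H(N,W)=N$, and $H(\emptyset,W)=\emptyset$ for small $W$.
\item[(ii)] $a(H)\ge a(U)$ and $\hat w(H)\le w(U)+10\eps W$.
\item[(iii)] If $W>\eps^2\sigma_g$, then $0\le w(H\cap N_g)-w(U\cap N_g)\le15\eps^5\sigma_g$.
\end{itemize}
\end{lem}
\begin{proof}
Start with $Z=U$ and go through the cuts in order. For a cut of type (a) or (b) with $\omega<\eps^2W/K$, replace $Z$ by $Z\cup Q$, and call this a \emph{padding}. For any other cut, replace $Z$ by $(Z\setminus E)\cup\varphi(Z\cap E)$, and call this an \emph{exchange}. Let $H$ be the final set. After a cut, $Z\cap Q$ is a union of bundles that later cuts do not touch. Hence $H$ is a union of bundles.

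(i) Increasing $W$ can only turn exchanges into paddings, so monotonicity follows from Lemma~\ref{lem:exchange}(i). The other claims follow from $\varphi(E)=E$ and $\varphi(\emptyset)=\emptyset$, as there are no paddings for small $W$.

(ii) No operation decreases $a(Z)$. Paddings add weight at most $3K\omega$ per round, and at most $3\beta\eps W$ in all. Exchanges in rounds $\omega\le\eps^2W$ add at most $4\omega$ per round, and at most $4\beta\eps W$ in all. Throughout the rounds $\omega\le\eps^2W$, we thus have
\begin{equation}\label{eq:Z}
 w(Z)\le w(U)+7\beta\eps W<2W .
\end{equation}

We claim that after each round with $\omega>\eps^2W/\beta$, inequality \eqref{eq:Z} holds and $Z$ has no unbundled job of weight at most $\omega$. In these rounds all operations are exchanges, and $K\omega>2W$. If $\omega\le\eps^2W$, the claim follows from Lemma~\ref{lem:exchange}(iii) for cut (b). If $\omega>\eps^2W$, then $Z$ enters the round with no unbundled job lighter than $\omega$, by induction or because $\omega=w_{\min}$. Cut (a) preserves $w(Z)$, and by Lemma~\ref{lem:exchange}(iii) it leaves no unbundled job of weight $\omega$ in $Z$. Cuts (b) and (c) then find $Z\cap E=\emptyset$ and change nothing. This proves the claim.

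The argument also shows that incomplete bundles in $H$ come only from rounds $\omega\le\eps^2W$. There are at most two per round, so $\hat w(H)\le w(H)+2\beta\eps W$. With \eqref{eq:Z}, this gives (ii).

(iii) Jobs of $N_g$ are scanned only in rounds $\omega\le\omega_g$, and
\[
 \omega_g<\beta\eps^8\sigma_g<\beta\eps^6W<\eps^2W/K .
\]
So $Z\cap N_g$ is changed only by paddings and by the group's own cut (c). None of them decreases its weight. Together they add at most $3K\beta\omega_g/\eps+2\omega_g\le15\eps^5\sigma_g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bundle}]
All exponents of $\beta$ in the algorithm are polynomial in the input size and $1/\eps$, and so is the running time. By \eqref{eq:groups}, Step 2 creates at most $2M/\eps$ bundles of any one weight. A round $\omega$ creates at most $2K+M+1$ bundles, each with $\hat w\in[\omega,2\omega)$. A class involves $O(1/\eps)$ weights and rounds, so it has $O(M/\eps^2)=O(\eps^{-10})$ bundles. Running the original jobs of each bundle consecutively, in a fixed order, is a 1-simulation of $\mj'$ by $\mj$.

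For the converse we compose three simulations. Multiplying all start times by $\beta^3$ is a $\beta^4$-simulation of $\mj$ by the rounded jobs. Next, \eqref{eq:groups} allows us to apply Lemma~\ref{lem:postpone} with $h_j=2\sigma_g/\eps$ for $j\in N_g$. In the trace of a resulting order, jobs of $N_g$ are removed only in steps with $W_k\le5\sigma_g/\eps^3$.

Finally, we apply Lemma~\ref{lem:queue} to these orders with $H_k=H(U_k,W_k)$. By Lemma~\ref{lem:H}, it remains to find the numbers $e_k$. Fix $g$ and put $y_k=w(H_k\cap N_g)-w(U_k\cap N_g)$. For $l<k$, the group contributes $\theta_g(y_l-y_k)$ to $p(H_l\setminus H_k)-p(U_l\setminus U_k)$. By Lemma~\ref{lem:H}(iii), this contribution is
\begin{itemize}
\item zero if $W_k>5\sigma_g/\eps^3$, since then $N_g\subset U_k$ and $y_l=y_k=0$,
\item at most $15\eps^5\theta_g\sigma_g$ if $W_k>\eps^2\sigma_g$,
\item at most $p(N_g)\le\theta_g\sigma_g$ in all cases.
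\end{itemize}
For each $g$, add $15\eps^5\theta_g\sigma_g$ to $e_k$ at the first $k\ge1$ with $W_k\le5\sigma_g/\eps^3$. Add $\theta_g\sigma_g$ at the first $k\ge1$ with $W_k\le\eps^2\sigma_g$. Then \eqref{eq:B} holds, and \eqref{eq:energy} gives
\[
 \sum_ke_kW_k\le76\eps^2\sum_g\theta_g\sigma_g^2=O(\eps)f(C).\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:nine} and \ref{thm:local}}
The first proof combines the doubling argument of \cite{ELM} with Smith's theorem \cite{Smith}, which states that the order of nonincreasing $w_j/p_j$ is optimal when there is no resource constraint.

\begin{proof}[Proof of Theorem \ref{thm:nine}]
For each integer $i$, let $Z_i$ have the largest requirement among the sets of weight at most $2^i$. Let $x_j=\min\{2^i\mid j\in Z_i\}$. Let $y_j$ be the weight of $j$ and its successors in Smith's order, so that $\sum_jp_jy_j\le\OPT(s)$ for every $s$. Put $z_j=\min\{x_j,y_j\}$. The jobs with $z_j\le z$ weigh at most $2z+z=3z$. Let $o$ order the jobs by nonincreasing $z_j$. By \eqref{eq:list},
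\[
 f(C^o(s))\le\sum_jw_j\tau_s(A_j)+\sum_jp_j\,w(\{k\mid j\preceq k\}).
\]
The second sum is at most $3\sum_jp_jz_j\le3\,\OPT(s)$. The first equals $\int_0^\infty w(\{j\mid A_j<s(t)\})\,dt$.

Suppose $s(t)>0$. Let $W(t)$ be the weight of the jobs that an optimal schedule starts after $t$, and choose $i$ with $W(t)\le2^i<2W(t)$. Then $a(Z_i)\ge s(t)$. A job with $z_j>2^i$ precedes all of $Z_i$, so it has $A_j\ge s(t)$. The integrand is thus at most $3\cdot2^i<6W(t)$, and the integral is at most $6\,\OPT(s)$.
\end{proof}

For a schedule $C$ of a $\kappa$-sparse job set, let $T_i$ be the last completion time of a job outside $B_i$, or 0 if there is none. Then
\begin{equation}\label{eq:boundary}
 \sum_{i\in\mathbb Z}w(B_i)T_i\le\sum_jC_j\sum_{i<c(j)}\kappa2^{i+2}\le4\kappa f(C).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We prove (ii) first, using only the blocks with $i\equiv r$. Their intervals $[a(B_i),a(B_{i+D}))$ partition $[0,a(N))$. For $x$ in the interval of block $i$, put
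\[
 \tau(x)=\max\bigl(\{\tau_{s_i}(x)\}\cup\{\tau_{s_h}(a(B_h))\mid h>i\}\bigr),
\]
and put $\tau(x)=0$ for $x\ge a(N)$. This is a nonincreasing right-continuous step function with $\tau\ge\tau_{s^-}$. Since $a(B_h)>x$ for $h>i$, we also have $\tau\le\tau_{s^+}$. So $\tau=\tau_s$ for some $s\in\mU$, and $\tau_s\ge\tau_{s_i}$ on $X_i$.

For each block, take a schedule attaining $V_i(s_i)$ and delay it by the sum of the original makespans of the blocks $h>i$. The makespan of block $h$ is at least $\tau_{s_h}(a(B_h))$, so the combined schedule is feasible for $s$. That makespan delays exactly the jobs of $B_h$. Hence the cost is $\sum_{i\equiv r}V_i(s_i)$, which proves (ii).

If all $s_i$ are the same plan, the construction returns that plan. Summing over $r$ gives the first inequality of (i).

For the second, take an optimal schedule for $s$ and a job $j\in I_i$. At time $S_j+T_{i+D}$, every unstarted job lies in $B_i$ or is a job of $I_i$ after $j$. So the jobs of $I_i$, delayed by $T_{i+D}$, form a schedule allowed in the definition of $V_i(s)$. Therefore
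\[
 V_i(s)\le\sum_{j\in I_i}w_jC_j+w(B_{i+D})T_{i+D}+w(B_i)T_i .
\]
By \eqref{eq:boundary}, $\sum_iV_i(s)\le(D+8\kappa)\OPT(s)\le(1+\eps)D\cdot\OPT(s)$.
\end{proof}

\section{Proof of Theorems \ref{thm:list}, \ref{thm:online}, and \ref{thm:stoch}}
By Theorem~\ref{thm:bundle}, passing from $\mj$ to $\mj'$ changes $\OPT(s)$, $\rl$, $\ro$, and the optimal expected costs by a factor of at most $1+O(\eps)$. Lists and policies for $\mj'$ can be run on $\mj$ at no greater cost. We may therefore assume that the job set is $\kappa$-sparse with $\kappa=O(\eps^{-10})$. Then $L$ and $D$ are polynomial in $1/\eps$.

The next two lemmas are used for Theorem~\ref{thm:list}.

\begin{lem}\label{lem:test}
Let $o$ be banded. If its ratio is at most $\rho$, then $\sum_iG_i(o)\le0$. Conversely, if $\sum_iG_i(o)\le0$, then its ratio is at most $\rho(1+\eps)/(1-\eps)$.
\end{lem}
\begin{proof}
Let the ratio be at most $\rho$. Fix $r$, choose any plans $s_i\in\mU$ for $i\equiv r$, and take $s$ from Theorem~\ref{thm:local}(ii). The segments with $i\equiv r$ are disjoint, so \eqref{eq:list} gives
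\[
 \sum_{i\equiv r}F_i(o,s_i)\le f(C^o(s))\le\rho\,\OPT(s)\le\rho\sum_{i\equiv r}V_i(s_i).
\]
Taking suprema over the $s_i$ and summing over $r$ yields $\sum_iG_i(o)\le0$.

For the converse, let $C=C^o(s)$. A nonempty segment $P_i(o)$ is consecutive in $o$, and all earlier jobs finish by $T_{i+D}$. Hence
\[
 F_i(o,s)\le\sum_{j\in P_i(o)}w_jC_j\le F_i(o,s)+w(B_{i+D})T_{i+D}.
\]
As $o$ is banded, $j\in P_i(o)$ whenever $c(j)+L-D-1\le i\le c(j)-L$. So each job lies in at least $D-2L$ and at most $D$ segments. With \eqref{eq:boundary}, we get
\begin{equation}\label{eq:F}
 (1-\eps)Df(C^o(s))\le\sum_iF_i(o,s)\le Df(C^o(s)).
\end{equation}
If $\sum_iG_i(o)\le0$, the middle term is at most $\rho\sum_iV_i(s)$. Theorem~\ref{thm:local}(i) completes the proof.
\end{proof}

\begin{lem}\label{lem:dp}
For given $\rho$, a banded order minimizing $\sum_iG_i(o)$ can be found efficiently.
\end{lem}
\begin{proof}
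Call $B_{i+D+L}\setminus B_{i-L}$ the $i$-th \emph{window}. In a banded order, the jobs of higher classes precede all of $I_i$, and those of lower classes follow all of $I_i$. So $G_i(o)$ depends only on the order within this window, which has at most $\kappa(D+2L)$ jobs.

To compute $G_i(o)$, use the variables $z_x=\tau_s(x)$ for $x\in X_i$. They are nonincreasing in $x$ and satisfy $\tau_{s^-}(x)\le z_x\le\tau_{s^+}(x)$. Every finite vector with these properties comes from a plan in $\mU$. Indeed, for $y\ge a(B_i)$ put $\tau(y)=\min\{\tau_{s^+}(y),z_x\}$, where $x$ is the largest point of $X_i$ not above $y$. For $y<a(B_i)$ put $\tau(y)=\max\{\tau_{s^-}(y),z_{a(B_i)}\}$.

Now fix an index $k$ in each maximum of $F_i$, and fix the order of $I_i$ used in $V_i$. Maximizing $F_i-\rho V_i$ then becomes a linear program in $z$ and the start times of $I_i$. The value $G_i(o)$, possibly $\infty$, is the largest of their optimal values. The number of programs and their dimensions are $2^{\mathrm{poly}(1/\eps)}$.

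Choose a banded order of each window so that consecutive windows agree on their common jobs. Order the pairs that share no window by decreasing class. This defines a tournament on $N$ in which each arc raises the class by less than $L$. A directed triangle would therefore lie in one window, which is impossible. So the tournament is transitive, and it is a banded order of $N$. Every banded order arises in this way. The minimization is thus a shortest path problem with one layer for each $i$ and one node for each banded order of the $i$-th window. There are polynomially many layers, each with $2^{\mathrm{poly}(1/\eps)}$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
By Theorem~\ref{thm:band}, some banded list has ratio at most $(1+O(\eps))\rl$. By Lemma~\ref{lem:test}, Algorithm~\ref{alg:list} stops with $\rho\le(1+O(\eps))\rl$, and its output has ratio at most $(1+O(\eps))\rho$. It makes $O(1/\eps)$ iterations by Theorem~\ref{thm:nine}, and each is efficient by Lemma~\ref{lem:dp}.
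\end{proof}

We turn to Algorithm~\ref{alg:game}. Write $t=\tau_s(a(B_i))$. Replacing each start time $S$ by $\beta(S+\delta t)$ shows that $\tilde V_i(s)\le\beta(V_i(s)+\delta t\,w(B_{i+D}))$. The last job of the block starts at time $t$ or later, so $\delta t\,w(B_{i+D})\le\eps2^{i+1}t\le\eps V_i(s)$. Hence
\begin{equation}\label{eq:tilde}
 V_i(s)\le\tilde V_i(s)\le\beta^2V_i(s).
\end{equation}
Let $\mU_\Theta=\{s\in\mU\mid s(\Theta)=0\}$. The functions $s^\pm$ are constant between grid times, so every play of the adversary describes a plan in $\mU_\Theta$.

\begin{lem}\label{lem:solve}
For given $\rho$, the game can be solved efficiently.
\end{lem}
\begin{proof}
Charge $w_jC_j$ when $j$ starts, and credit $\frac\rho D\tilde V_i(s)$ at the first time with $s(t)\le a(B_i)$. As the state at time $t$, record
\begin{itemize}
\item $t$, $s(t)$, and the first grid time from $t$ on at which the machine is free, if any,
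\item the set of unstarted jobs,
\item for each block with $a(B_i)<s(t)<a(B_{i+D})$, the numbers $\up{\max\{\tau_s(x),\delta t\}}$ for $x\in X_i$ with $x\ge s(t)$.
\end{itemize}
At the next grid time $t'$, each recorded number is replaced by its maximum with $\up{\delta t'}$, and each newly reached point receives $\up{t'}$. These updated numbers determine the credits due at $t'$. So the state and the moves determine the payments and the next state.

If the highest unstarted class is $i$, the unstarted set lies between $B_{i-L}$ and $B_i$. There are thus at most $n2^{\kappa L}+1$ such sets. At most $D$ blocks are recorded at a time. The numbers of a block are monotone in $x$ and range over $O(\eps^{-1}\log(1/\delta))$ values determined by $t$. As $|X_i|\le2^{\kappa D}$, there are $2^{\mathrm{poly}(1/\eps)}$ records for given $t$ and $s(t)$. Finally, $|Y|$, $|\mT|$, and all bit lengths are at most $2^{\mathrm{poly}(1/\eps)}$ times a polynomial. Backward induction over the states solves the game and yields a lookup table.
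\end{proof}

\begin{lem}\label{lem:lower}
Algorithm~\ref{alg:game} stops with $\rho\le(1+O(\eps))\ro$.
\end{lem}
\begin{proof}
By Theorem~\ref{thm:band}, some policy with ratio at most $(1+O(\eps))\ro$ uses only banded orders. Restrict it to $\mU_\Theta$ and remove all idle time after $\Theta$, when the whole plan is known. All jobs then finish by $\Theta+p(N)$.

Number the jobs in processing order. Start job $k$ at the first grid time that is at least $\max\{S_k,C'_{k-1}\}$, where $C'$ denotes the new completion times and $C'_0=0$. This is again a policy. Rounding a time $t$ up to the grid gives at most $\max\{\gamma t,\eps p_{\min}\}$. By induction,
\[
 C'_k\le\beta\gamma^kC_k\le\beta e^{\eps}C_k<2(\Theta+p(N)),
\]
so the grid is long enough. We have obtained a strategy in the game with cost at most $(1+O(\eps))\ro\,\OPT(s)$. By Theorem~\ref{thm:local}(i) and \eqref{eq:tilde}, $\OPT(s)\le\frac1D\sum_i\tilde V_i(s)$. So the value of the game is at most 0 once $\rho$ reaches $(1+O(\eps))\ro$.
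\end{proof}

\begin{lem}\label{lem:upper}
A strategy that always pays at most 0 yields a policy for $\mU$ with ratio at most $(1+O(\eps))\rho$.
\end{lem}
\begin{proof}
We first construct a policy for $\mU_\Theta$. At each grid time $t$, report to the strategy the least element of $Y$ that is at least $s(t)$. These reports are legal moves. They describe a plan $\bar s\ge s$, so the resulting schedule is feasible for $s$. For $x\in Y$, the time $\tau_{\bar s}(x)$ is $\tau_s(x)$ rounded up to the grid. Replacing each start time $S$ by $\gamma S+\eps p_{\min}$ therefore shows that $V_i(\bar s)\le(1+2\eps)V_i(s)$. By \eqref{eq:tilde} and Theorem~\ref{thm:local}(i), the cost is at most $\rho'\,\OPT(s)$, where $\rho'=\beta^3(1+2\eps)\rho$.

We extend this policy to $\mU$ by shortening long waits. First round the observed shortage up to $Y$ at all times. This keeps the plan in $\mU$ and leaves every $V_i$ unchanged, so it increases $\OPT$ by a factor of at most $\beta$. We may thus assume that $s$ has fewer than $|Y|$ supply times. Let $v_1<\dots<v_m$ be those after $t_*$. Put
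\[
 \tilde v_0=v_0=t_*,\qquad \tilde v_k=\tilde v_{k-1}\min\{v_k/v_{k-1},\Gamma\},\qquad \lambda_k=v_k/\tilde v_k ,
\]
and $v_{m+1}=\tilde v_{m+1}=\infty$. Then $1=\lambda_0\le\dots\le\lambda_m$. Moving each supply from $v_k$ to $\tilde v_k$ gives a plan $\tilde s\in\mU_\Theta$.

Run the first policy on $\tilde s$. Keep its starts before $t_*$, and turn a start $S\in[\tilde v_k,\tilde v_{k+1})$ into the real start $\lambda_kS\in[v_k,v_{k+1})$. Distances between starts do not shrink, and $s(\lambda_kS)=\tilde s(S)$, so the schedule is feasible. The rule can be executed online. During $[v_k,v_{k+1})$ the simulated clock shows $t/\lambda_k$. If a shortage remains, the clock pauses on reaching $\Gamma\tilde v_k$, and no job starts until the next supply arrives. The real cost is at most $\lambda_m\rho'\,\OPT(\tilde s)$.

If $\lambda_m=1$, then $\tilde s=s$ and we are done. Otherwise let $k\le m$ be the last index with $v_k/v_{k-1}>\Gamma$. Then $\lambda_k=\lambda_m$, so $\tau_{\tilde s}\le\tau_s/\lambda_m+\tilde v_{k-1}$. Use an optimal order for $s$ as a list for $\tilde s$. By \eqref{eq:list} and $p(N)\le\tilde v_{k-1}$,
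\[
 \OPT(\tilde s)\le\OPT(s)/\lambda_m+2w(N)\tilde v_{k-1}.
\]
The last term equals $\eps w_{\min}\tilde v_k$. This is at most $\eps\,\OPT(\tilde s)$, because some job must wait for the last supply. Hence $\lambda_m\OPT(\tilde s)\le\OPT(s)/(1-\eps)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online}]
By Lemma~\ref{lem:lower} and Theorem~\ref{thm:nine}, Algorithm~\ref{alg:game} solves $O(1/\eps)$ games, each efficiently by Lemma~\ref{lem:solve}. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, the final table gives a policy with ratio at most $(1+O(\eps))\ro$.
\end{proof}

Finally we treat listed scenarios.

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
By Theorem~\ref{thm:band}, restricting to banded orders loses a factor $1+O(\eps)$ in every scenario. For lists, run the shortest path computation of Lemma~\ref{lem:dp} with the expectation of $F_i(o,s)$ in place of $G_i(o)$. By \eqref{eq:F}, the result is within a factor $1/(1-\eps)$ of the best banded list.

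For policies, let $\Theta$ be the last supply time in any scenario, and build the grid with this $\Theta$. As in Lemma~\ref{lem:lower}, starting jobs only at grid times loses a factor $1+O(\eps)$. Take as a state the grid time $t$, the unstarted set, the first free grid time, and the set of scenarios that agree with the observations on $[0,t]$. For each $t$, these sets partition the scenarios, so there are no more of them than scenarios. Backward induction with conditional expectations then finds the best such policy efficiently.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Afr} F.~Afrati et al. Approximation schemes for minimizing average weighted completion time with release dates. \emph{Proc.\ FOCS}, 1999.
\bibitem{BKO} K.~B\'erczi, T.~Kir\'aly, and S.~Omlor. Scheduling with non-renewable resources: minimizing the sum of completion times. \emph{J.\ Scheduling} 27:151--164, 2024. arXiv:1911.12138.
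\bibitem{ELM} L.~Epstein, A.~Levin, A.~Marchetti-Spaccamela, N.~Megow, J.~Mestre, M.~Skutella, and L.~Stougie. Universal sequencing on an unreliable machine. \emph{SIAM J.\ Comput.} 41:565--586, 2012.
\bibitem{GLLR} R.~L.~Graham, E.~L.~Lawler, J.~K.~Lenstra, and A.~H.~G.~Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. \emph{Ann.\ Discrete Math.} 5:287--326, 1979.
\bibitem{GMMW} E.~G\"unther, O.~Maurer, N.~Megow, and A.~Wiese. A new approach to online scheduling: approximating the optimal competitive ratio. \emph{Proc.\ SODA}, 2013. arXiv:1204.0897.
\bibitem{GK19} P.~Gy\"orgyi and T.~Kis. Minimizing total weighted completion time on a single machine subject to non-renewable resource constraints. \emph{J.\ Scheduling} 22, 2019.
\bibitem{GK20} P.~Gy\"orgyi and T.~Kis. New complexity and approximability results for minimizing the total weighted completion time on a single machine subject to non-renewable resource constraints. arXiv:2004.00972, 2020.
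\bibitem{HM} S.~Hashimoto and S.~Mizuno. A 3-approximation list scheduling algorithm for a single-machine scheduling problem with a non-renewable resource and total weighted completion time criterion. arXiv:2105.04735, 2021.
\bibitem{HoM} D.~S.~Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J.\ ACM} 32:130--136, 1985.
\bibitem{Kis} T.~Kis. Approximability of total weighted completion time with resource consuming jobs. \emph{Oper.\ Res.\ Lett.} 43:595--598, 2015.
\bibitem{MM} N.~Megow and J.~Mestre. Instance-sensitive robustness guarantees for sequencing with unknown packing and covering constraints. \emph{Proc.\ ITCS}, 2013.
\bibitem{MV} N.~Megow and J.~Verschae. Dual techniques for scheduling on a machine with varying speed. \emph{Proc.\ ICALP}, 2013. arXiv:1211.6216.
\bibitem{Sit} R.~Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. \emph{Proc.\ SODA}, 2014.
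\bibitem{Smith} W.~E.~Smith. Various optimizers for single-stage production. \emph{Naval Res.\ Logist.\ Quart.} 3:59--66, 1956.
\end{thebibliography}
\end{document}
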